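# The SNR Threshold of Waveform Selection for Adaptive Target Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A waveform-agile radar chooses each transmission from the returns already received. Conventional selection rules rest on a Cramér-Rao bound that is accurate only at high SNR, while learning-based rules approach an optimal policy without saying how good that policy is. This work determines, up to absolute constants, what the best strategy can do against a point target in white noise. The radar may transmit any waveform of a given energy, with no limit on bandwidth, duration, memory or planning horizon. For a nearly constant velocity target with dimensionless process noise $a$ and per-step SNR $\eta$, bounded tracking error is possible if $a\le c\Psi(\eta)$ and impossible if $a\ge C\Psi(\eta)$. For a steady target, $\Psi(\eta)=\eta^4(1+\eta)^{-7/2}e^{3\eta/2}$. For a Rayleigh target, $\Psi(\eta)=\eta^4(2-\eta)^{-3}$ when $\eta<2$, and $\Psi$ is infinite otherwise. Below the threshold SNR, every strategy is asymptotically no more accurate than a radar that is switched off. The threshold is attained, up to a constant, by a fixed waveform and a tracker that needs neither the law nor the memory length of the motion. At low SNR, the optimal mean square error is of order $a\eta^{-6}$ in delay and $a\eta^{-2}$ in Doppler. When $a$ is unknown, a single closed-loop strategy attains these orders, and no open-loop waveform sequence does.

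## I. Introduction and Prior Work

### A. Waveform-Agile Tracking at Low SNR

A tracking radar sees its target through the ambiguity function (AF) of the transmitted waveform. The AF can take many shapes, but the volume under its squared modulus is always one [2]. A waveform-agile radar reshapes the AF as the track evolves, and substantial gains have been reported [3], [4]. Thornton, Buehrer, Dhillon and Martone [1] point out that the theory behind these gains presumes a high SNR and ignores sidelobes, although trackers usually operate at low SNR. They therefore treat waveform selection as an average-cost control problem for a scene of unknown memory. Their formulation raises two questions:

1. How weak can a maneuvering target be before no waveform selection strategy can track it?
2. When it can be tracked, how small can the error be made, and how much of this is owed to feedback?

We answer the first question at every SNR and the second at low SNR. The answers hold up to absolute constants, in the signal model of [1] with white noise.

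### B. Estimation-Theoretic and Information-Theoretic Approaches

Kershaw and Evans [3] model each return as a Gaussian measurement whose covariance is the Cramér-Rao lower bound (CRLB) of the waveform. Later work adds clutter and nonlinear chirps [4], and posterior CRLBs remain the usual tool for bounding long-run tracking error [5]. Resolution cells [6] and particle-based track-before-detect methods [7] reach lower SNRs, but only for particular waveform families.

Woodward [2] observed that a single measurement becomes ambiguous when the SNR falls below the logarithm of the number of cells searched. Bell [8] designed waveforms that maximize mutual information. Neither analysis covers a closed loop that accumulates evidence along a random trajectory.

### C. Machine Learning Approaches

The universal scheme of [1] uses context-tree weighting to learn a policy over a finite waveform library. It assumes that a measurement of the target is available at every step, so it does not ask when a track can be held at all. Thornton and Buehrer [9] ask when online learning outperforms fixed rules, and compare specific algorithms in two scenarios. Our converse results apply to all such algorithms at once.

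### D. Phase Transitions in Tracking

Limits on trackability are known for fixed sensors. Schoenecker, Willett and Bar-Shalom [10] study when a target cannot be told apart from clutter. Thresholds for finding a path in a tree or lattice appear in [11], [12], and Offer [13] finds a transition in Bayesian tracking by mean-field and numerical methods. Kim and Lamacraft [14] identify the posterior of a random walker with a planted directed polymer, and McCulloch and Nahum [15] study its phase diagram.

We borrow several ideas from polymer theory. These are the likelihood martingale [16], moments of order between one and two [17], and the principle that weak disorder does not affect large-scale motion [18]. Junk and Lacoin [19] show that the critical moment in dimension $d$ is $1+2/d$, using a test for rare favorable regions. Our exponent $3/2$ corresponds to $d=4$, because the predicted delay-Doppler area grows quadratically in time.

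In these works the sensor, or medium, is fixed in advance. Here its correlation function is an arbitrary AF, which the radar chooses after seeing the past. We know of no earlier tracking threshold that holds for all waveform selection strategies.

### E. Contributions

- We prove a moment inequality for the matched-filter output that holds for every waveform (Lemma 1). It yields an SNR below which no strategy can track (Theorem 1).
- We match this limit within a constant factor in $a$ at every SNR, using a fixed waveform (Theorem 2). For a very agile steady target, the critical SNR is $\frac23\ln a-\frac13\ln\ln a+O(1)$. For a Rayleigh target it tends to exactly $2$, or 3 dB.
- We find the order of the optimal mean square error (MSE) at low SNR (Theorem 3). Feedback improves it by at most a constant factor when $a$ is known, and by an unbounded factor when $a$ is unknown (Theorem 4).

### F. Notation

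Bold capitals denote matrices and operators. For $x=(\tau,\nu)$ we write $|x|=|\tau|+|\nu|$, and $\|\cdot\|$ is the Euclidean or $L^2$ norm. The sequence $X_0,\dots,X_k$ is written $X_0^k$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, with any dependence shown by subscripts. We write $f\asymp g$ if $cg\le f\le Cg$.

## II. Problem Formulation

### A. System Model

At step $k$ the target has delay and Doppler shift $X_k=(\tau_k,\nu_k)\in\mathbb R^2$. The radar transmits a complex envelope $s_k\in L^2(\mathbb R)$ with $\|s_k\|=1$, which may be a whole pulse train, and receives

$$Y_k=b_k\mathbf S_{X_k}s_k+N_k,\qquad (\mathbf S_{(\tau,\nu)}s)(t)=s(t-\tau)e^{2\pi\mathrm i\nu t}.\tag{1}$$

Here $N_k$ is circular white Gaussian noise, normalized so that $\langle N_k,f\rangle$ has variance $\|f\|^2$. For a *steady* target, $b_k=\sqrt\eta\,e^{\mathrm i\phi_k}$ with a uniform phase. For a *Rayleigh* target, $b_k$ is circular Gaussian with variance $\eta$. The trajectory and all the $b_k$ and $N_k$ are mutually independent.

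Let $A_s(x)=|\langle\mathbf S_xs,s\rangle|$ be the AF, and let $T_k(x)=|\langle Y_k,\mathbf S_xs_k\rangle|^2$ be the matched-filter power. Given the trajectory and the past, $T_k(x)$ is distributed as $|A_{s_k}(x-X_k)b_k+N|^2$, with $N$ standard complex Gaussian. The likelihood ratio of a target at $x$ against noise alone is $L_k(x)=\Lambda(T_k(x))$, where

$$\Lambda(t)=e^{-\eta}I_0(2\sqrt{\eta t})\quad\text{(steady)},\qquad \Lambda(t)=\frac{e^{\eta t/(1+\eta)}}{1+\eta}\quad\text{(Rayleigh)}.$$

Under noise alone, $T_k(x)$ is a unit exponential variable $T$, whatever the waveform. Define

$$\lambda_\alpha=\mathbb E\,\Lambda(T)^\alpha,\qquad \sigma_\alpha=\mathbb E\big[|\Lambda(T)-1|^\alpha(1+T)^{1-\alpha}\big].$$

For $\eta<1$, $\lambda_2$ equals $I_0(2\eta)$ or $(1-\eta^2)^{-1}$, respectively. In both cases,

$$\sigma_2\le\lambda_2-1\le2\eta^2\qquad(\eta\le1/2).\tag{2}$$

**Definition 1 (Strategy).** Let $U$ be an independent random seed and $\mathcal F_k=\sigma(U,Y_1^k)$. A strategy consists of $\mathcal F_{k-1}$-measurable waveforms $s_k$ and $\mathcal F_k$-measurable estimates $\hat X_k=(\hat\tau_k,\hat\nu_k)$. It is *open-loop* if the waveforms depend on $U$ alone.

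### B. Target Motion Model

The target starts at $X_0=0$ and moves according to

$$X_k=\mathbf FX_{k-1}+W_k,\qquad \mathbf F=\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$

In the nearly constant velocity model $\mathrm{NCV}(a)$, the $W_k$ are independent zero-mean Gaussian vectors with covariance $a\mathbf Q_1$. The $l$-step prediction covariance is then $a\mathbf Q_l$, where

$$\mathbf Q_l=\begin{pmatrix}l^3/3&l^2/2\\ l^2/2&l\end{pmatrix}.$$

This is the usual white-acceleration model in convenient units. Let $f_c$ be the carrier frequency, $t_u$ the update interval, $q$ the acceleration noise intensity and $c_0$ the propagation speed. Measuring fast time in units of $\sqrt{t_u/f_c}$ gives the model above with *agility* $a=4f_c\,q\,t_u^2/c_0^2$.

Theorems 1 and 2 also cover motion with arbitrary memory.

**Definition 2 (Dispersive and regular motion).** The motion is *$a$-dispersive* if, for all $j\ge0$ and $l\ge1$, the law of $X_{j+l}$ given $X_0^j$ has a density bounded by $1/(al^2)$. It is *$a$-regular* if, for every finite deterministic sequence $v_k\in\mathbb R^2$,

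$$\mathbb E\exp\sum_k\langle v_k,W_k\rangle\le\exp\Big(a\sum_k\|v_k\|^2\Big).$$

$\mathrm{NCV}(a)$ has both properties, since its $l$-step prediction density is at most $\sqrt3/(\pi al^2)$ and $\operatorname{tr}\mathbf Q_1=4/3$.

### C. Fisher Information (Traditional Solution)

The traditional solution replaces (1) by a Gaussian measurement of $X_k$ with the CRLB as its covariance. The Kalman filter then has bounded error at every $\eta>0$, and this error can be driven to zero by increasing bandwidth and duration. We will show that both predictions fail for the actual returns, under every strategy. The correct boundary is described by

$$\Psi(\eta)=\begin{cases}\eta^4(1+\eta)^{-7/2}e^{3\eta/2}&\text{steady target},\\ \eta^4(2-\eta)^{-3}&\text{Rayleigh target},\ \eta<2,\\ \infty&\text{Rayleigh target},\ \eta\ge2.\end{cases}$$

## III. A Limit for All Waveform Selection Strategies

### A. A Waveform-Independent Moment Inequality

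We use three published results.

- *Lieb's inequality* [20]. If $\|s\|=1$ and $n\ge1$, then $\int A_s(x)^{2n}dx\le1/n$.
- *The Hille-Hardy expansion* [21]. Let $\mathcal L_n$ be the Laguerre polynomials, which are orthonormal for $e^{-t}dt$. If $N,N'$ are jointly circular standard Gaussians whose correlation has modulus $r$, then $\mathbb E[\mathcal L_n(|N|^2)\mathcal L_{n'}(|N'|^2)]=r^{2n}\mathbb 1\{n=n'\}$.
- *The von Bahr-Esseen inequality* [22]. For a real martingale and $1\le\alpha\le2$, we have $\mathbb E|M_n|^\alpha\le\mathbb E|M_0|^\alpha+2\sum_{j=1}^n\mathbb E|M_j-M_{j-1}|^\alpha$.

**Lemma 1.** Let $\|s\|=1$, let $N$ be white noise, and put $T(x)=|\langle N,\mathbf S_xs\rangle|^2$. For $1\le\alpha\le2$ and $f\in L^1\cap L^\alpha(\mathbb R^2)$,

$$\mathbb E\Big|\int f(x)\big(\Lambda(T(x))-1\big)dx\Big|^\alpha\le7\sigma_\alpha\int|f|^\alpha.$$

*Proof.* Let $\mu$ be the measure $(1+t)e^{-t}\,dx\,dt$ on $\mathbb R^2\times\mathbb R_+$. For $\psi\in L^1(\mu)$, put $\varphi(x,t)=(1+t)\psi(x,t)$ and

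$$\mathbf U\psi=\int\big(\varphi(x,T(x))-\mathbb E\varphi(x,T)\big)dx.$$

Clearly $\mathbb E|\mathbf U\psi|\le2\|\psi\|_{L^1(\mu)}$.

Now let $\psi$ be bounded with bounded support, and expand $\varphi(x,\cdot)=\sum_n\varphi_n(x)\mathcal L_n$. The filter outputs at $x$ and $x'$ have a correlation of modulus $A_s(x-x')$. By the Hille-Hardy expansion and the inequalities of Young and Lieb,

$$\mathbb E|\mathbf U\psi|^2=\sum_{n\ge1}\iint\varphi_n(x)\overline{\varphi_n(x')}A_s(x-x')^{2n}dx\,dx'\le\int\sum_{n\ge1}\frac{|\varphi_n(x)|^2}{n}dx.\tag{3}$$

Fix $x$ and an integer $d$. Let $B=\sum_{n=1}^d|\varphi_n|^2/n$ and $g=\sum_{n=1}^d\varphi_n\mathcal L_n/n$. The recurrence $t\mathcal L_n=(2n+1)\mathcal L_n-(n+1)\mathcal L_{n+1}-n\mathcal L_{n-1}$ gives

$$\mathbb E\big[(1+T)|g(T)|^2\big]\le\sum_{n=1}^d(4n+3)\frac{|\varphi_n|^2}{n^2}\le7B.$$

Since $B=\mathbb E[\varphi(x,T)\overline{g(T)}]$, the Cauchy-Schwarz inequality yields $B\le7\,\mathbb E[|\varphi(x,T)|^2/(1+T)]$. Letting $d\to\infty$ and using (3),

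$$\mathbb E|\mathbf U\psi|^2\le7\|\psi\|^2_{L^2(\mu)}.$$

This extends to $L^1(\mu)\cap L^2(\mu)$ by density. The Riesz-Thorin theorem now gives $\mathbb E|\mathbf U\psi|^\alpha\le2^{2-\alpha}7^{\alpha-1}\int|\psi|^\alpha d\mu$. Take $\varphi(x,t)=f(x)(\Lambda(t)-1)$. ∎

The bound does not involve $s$. It can therefore be applied conditionally on the past, however the waveform was selected.

### B. Asymptotic Analysis

Fix a strategy. Let $\mathbb P_0$ be the law under which it is run on noise alone, so that the trajectory is independent of the data. The true law of $(X,U,Y_1^k)$ has density $Z_k=\prod_{i\le k}L_i(X_i)$ with respect to $\mathbb P_0$. Write $\mathbb E_X$ for the average over the trajectory with the data held fixed.

For $j<k$, let $\rho_{k|j}$ be the density of the measure $\mathcal B\mapsto\mathbb E_X[Z_j\mathbb 1\{X_k\in\mathcal B\}]$. This is the unnormalized prediction of $X_k$ from $j$ returns. Put

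$$\rho_k=\rho_{k|k-1},\qquad u_k=\mathbb E_0\int\rho_k(x)^\alpha dx.$$

**Lemma 2.** Let the motion be $a$-dispersive. Suppose that $3/2<\alpha\le2$, that $\lambda_\alpha<\infty$, and that for some integer $m\ge1$,

$$\kappa:=14\,\sigma_\alpha\lambda_\alpha^{m-1}\sum_{l\ge m}(al^2)^{1-\alpha}<1.$$

Then $\sum_ku_k<\infty$ for every strategy.

*Proof.* For $1\le j<k$ and almost every $x$,

$$\rho_{k|j}(x)-\rho_{k|j-1}(x)=\int\rho_j(x')\,g(x|x')\,\big(L_j(x')-1\big)dx'.\tag{4}$$

Here $g(\cdot|x')$ is the conditional density of $X_k$ given $X_0^j$, averaged with weight $Z_{j-1}$ over the paths with $X_j=x'$. It is an $\mathcal F_{j-1}$-measurable probability density bounded by $1/(a(k-j)^2)$. Hence $\int g(x|x')^\alpha dx\le(a(k-j)^2)^{1-\alpha}$.

The quantities (4) are martingale increments under $\mathbb P_0$. Apply the von Bahr-Esseen inequality, then Lemma 1 conditionally on $\mathcal F_{j-1}$, and integrate over $x$. For $n<k$ this gives

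$$\mathbb E_0\int\rho_{k|n}^\alpha\le(ak^2)^{1-\alpha}+14\sigma_\alpha\sum_{j=1}^n\big(a(k-j)^2\big)^{1-\alpha}u_j.\tag{5}$$

Take $n=\max(k-m,0)$. The ratio $\rho_k(x)/\rho_{k|n}(x)$ is the average of $\prod_{n<i<k}L_i(X_i)$ under an $\mathcal F_n$-measurable probability law on paths. For a fixed path, each factor has conditional law $\Lambda(T)$ given the past. By Jensen's inequality,

$$u_k\le\lambda_\alpha^{m-1}\,\mathbb E_0\int\rho_{k|n}^\alpha.$$

Together with (5), this shows by induction that each $u_k$ is finite. Summing over $k\le d$ gives $(1-\kappa)\sum_{k\le d}u_k\le\lambda_\alpha^{m-1}\sum_{k\ge1}(ak^2)^{1-\alpha}$ for every $d$. The right side is finite because $\alpha>3/2$. ∎

**Theorem 1 (Converse).** There is an absolute constant $C$ such that, if $a\ge C\Psi(\eta)$, the following hold for every strategy.

1. If the motion is $a$-dispersive, then $\mathbb P(X_k\in\mathcal G_k)\to0$ for all $\mathcal F_k$-measurable gates $\mathcal G_k\subset\mathbb R^2$ of uniformly bounded area.
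2. If the motion is $\mathrm{NCV}(a)$, then

$$\liminf_{k\to\infty}\frac{\mathbb E(\tau_k-\hat\tau_k)^2}{\mathbb E\,\tau_k^2}\ge1,\qquad \liminf_{k\to\infty}\frac{\mathbb E(\nu_k-\hat\nu_k)^2}{\mathbb E\,\nu_k^2}\ge1.$$

*Proof.* We first choose $\alpha$ and $m$ so that $\kappa<1$.

For $\eta\le1/2$, take $\alpha=2$ and $m=\lceil\eta^{-2}\rceil$. By (2), $\lambda_2^{m-1}\le e^2$. Since $\sum_{l\ge m}l^{-2}\le2\eta^2$, we get $\kappa\le56e^2\eta^4/a\le C\Psi/a$.

For $\eta>1/2$, take $m=1$. Here $\Psi\ge c$, so we may assume $a\ge1$. Then

$$\kappa\le\frac{C\sigma_\alpha}{(2\alpha-3)\sqrt a},\qquad \sigma_\alpha\le1+\mathbb E\big[\Lambda(T)^\alpha(1+T)^{-1/2}\big].$$

There are three cases.

*Steady target, $\eta\le2$.* Take $\alpha=2$, for which $\sigma_2\le I_0(4)$.

*Steady target, $\eta>2$.* Take $\alpha=3/2+1/\eta$, so that $\alpha(\alpha-1)\eta\le3\eta/4+3$. Using $I_0(z)\le Ce^z(1+z)^{-1/2}$ and substituting $t=r^2$,

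$$\sigma_\alpha\le1+Ce^{\alpha(\alpha-1)\eta}\int_0^\infty\frac{e^{-(r-\alpha\sqrt\eta)^2}}{(1+2r\sqrt\eta)^{3/4}}dr\le C\eta^{-3/4}e^{3\eta/4}.$$

*Rayleigh target, $\eta=2-\delta$.* Take $\alpha=3/2+\delta/8$. Then $1-(\alpha-1)\eta\ge\delta/4$, so $\Lambda(t)^\alpha e^{-t}\le e^{-\delta t/12}$. Hence $\lambda_\alpha<\infty$ and $\sigma_\alpha\le C\delta^{-1/2}$.

In all three cases $\kappa\le C\sqrt{\Psi/a}$. Lemma 2 therefore applies once $a/\Psi$ exceeds an absolute constant.

If the gates have area at most $V$, Hölder's inequality gives

$$\mathbb P(X_k\in\mathcal G_k)=\mathbb E_0\int_{\mathcal G_k}\rho_kL_k\le(\lambda_\alpha u_k)^{1/\alpha}V^{1-1/\alpha}\to0.$$

This proves part 1.

For part 2, let $\zeta_k$ be $\tau_k$ or $\nu_k$ divided by its standard deviation, and let $\hat\zeta_k=\mathbb E[\zeta_k|\mathcal F_k]$. The ratio in question is at least $1-\mathbb E\hat\zeta_k^2$. Since $\mathbb E\hat\zeta_k^4\le3$, Hölder's inequality gives

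$$\mathbb E\hat\zeta_k^2\le3^{1/3}\big(\mathbb E|\hat\zeta_k|\big)^{2/3}.\tag{6}$$

It suffices to show that $\mathbb E|\hat\zeta_k|\to0$.

Let $h$ be $\zeta_k$ clipped to $[-r,r]$, and let $M_j=\mathbb E_X[Z_jh]$. Then $M_j-M_{j-1}=\int f_j(L_j-1)$ for an $\mathcal F_{j-1}$-measurable $f_j$ with $|f_j|\le r\rho_j$. By Lemma 1 and the von Bahr-Esseen inequality, for $n<k$,

$$\mathbb E\big|\mathbb E[h|\mathcal F_k]\big|=\mathbb E_0|M_k|\le\mathbb E_0|M_n|+r\Big(14\sigma_\alpha\sum_{j>n}u_j\Big)^{1/\alpha}.$$

Clipping is odd and 1-Lipschitz, and the prediction error given $X_0^n$ is symmetric. Hence

$$\mathbb E_0|M_n|\le\mathbb E\big|\mathbb E[h|X_0^n]\big|\le\mathbb E\big|\mathbb E[\zeta_k|X_0^n]\big|\le\sqrt{3n/k}.$$

Let $k\to\infty$, then $n\to\infty$, and finally $r\to\infty$. ∎

**Remark 1.** Theorem 1 remains true with any additive clutter or interference, including interference that reacts to the transmitted waveforms, provided it depends on the target only through those waveforms. A radar in white noise could simulate such a scene from its seed.

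**Remark 2.** The low-SNR constant can be made explicit. For $\alpha=2$ the increments (4) are orthogonal, so by (3) the factor $14\sigma_2$ may be replaced by $\lambda_2-1$. With the exact NCV density bound, $\kappa=(e\sqrt3/\pi+o(1))\eta^4/a$ as $\eta\to0$. Thus for small $a$, no strategy tracks below $\eta=0.9\,a^{1/4}$. For $f_c=10$ GHz, $t_u=50$ ms and $q=100\ \mathrm{m^2/s^3}$, this floor is about $-18$ dB per step.

## IV. Universal Tracking with a Fixed Waveform

### A. From Block Alarms to Tracks

We use a track-before-detect scheme based on dynamic programming, in the spirit of [23]. Divide time into blocks of $m$ steps, where block $j$ consists of steps $(j-1)m+1,\dots,jm$. Define

$$\mathbf D_l=\sqrt a\operatorname{diag}(l^{3/2},l^{1/2}),\qquad \xi_j=\mathbf D_m^{-1}X_{(j-1)m}.$$

For $0\le i\le m$, the matrix $\mathbf D_m^{-1}\mathbf F^i\mathbf D_m$ is a shear with off-diagonal entry $i/m$. It changes $|\cdot|$ by a factor between $1/2$ and $2$, and it equals $\mathbf F$ when $i=m$.

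For each $z\in\mathbb Z^2$, the radar computes from block $j$ an *alarm* $B_j(z)\in\{0,1\}$, meant to indicate that $\xi_j$ is near $z$.

> **Algorithm 1: Tracking from block alarms**
>
> **Input:** a waveform $s$, a block length $m$, an alarm rule and a constant $K$.
>
> 1. Transmit $s$ at every step. Report $\hat X_k=0$ for $k<m$.
> 2. After block $n$, find $\hat z_1,\dots,\hat z_n\in\mathbb Z^2$ that minimize $\sum_{j=1}^n\big(|z_j-\mathbf Fz_{j-1}|+\frac K2(1-B_j(z_j))\big)$, where $z_0=0$.
> 3. For $nm\le k<(n+1)m$, report $\hat X_k=\mathbf F^{k-(n-1)m}\mathbf D_m\hat z_n$.

The minimum exists, because only finitely many paths cost at most as much as the zero path.

**Definition 3 (Roughness).** Let $\Delta(k,l)=|\mathbf D_l^{-1}(X_{k+l}-\mathbf F^lX_k)|$. The roughness of block $j$ is $H_j=V_j+V_j'$, where

$$V_j=\max_{0\le i\le m}\big|\mathbf D_m^{-1}(X_{(j-1)m+i}-\mathbf F^iX_{(j-1)m})\big|.$$

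The term $V_j'$ is chosen with the alarm rule. It is either zero or a deterministic convex combination of the $\Delta(k,l)$ with $k$ and $k+l$ in block $j$.

**Lemma 3.** For $a$-regular motion and every finite set $I$ of blocks, $\mathbb E\exp(3\sum_{j\in I}H_j)\le C^{|I|}$.

*Proof.* Say that a linear form in the $W_k$ has size $r$ if its coefficient vector has norm at most $r/\sqrt a$. Suppose $\Gamma_j$ is the maximum of $d$ forms of size $r$ in the variables of block $j$. Bounding each exponential of a maximum by a sum, and using regularity,

$$\mathbb E\exp\Big(\theta\sum_{j\in I}\Gamma_j\Big)\le\big(de^{\theta^2r^2}\big)^{|I|}\qquad(\theta>0).\tag{7}$$

Each $\Delta(k,l)$ is the maximum of four forms of size 2. By Jensen's inequality and (7), $\mathbb E\exp(6\sum_IV_j')\le C^{|I|}$.

Next, $V_j$ is at most $2/\sqrt{am}$ times the largest $|\cdot|$-norm of a partial sum of the $W_k$ in block $j$. Split each partial sum into dyadic intervals, with at most one of each length. This gives $V_j\le\sum_{i\ge0}\Gamma_{j,i}$, where $\Gamma_{j,i}$ is the maximum of $4\cdot2^i$ forms of size $4\cdot2^{-i/2}$. Apply Hölder's inequality with weights $w_i\propto2^{-i/2}$, followed by (7):

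$$\ln\mathbb E\exp\Big(6\sum_IV_j\Big)\le|I|\sum_i\Big(w_i\ln(4\cdot2^i)+\frac{C\,2^{-i}}{w_i}\Big)\le C|I|.$$

The Cauchy-Schwarz inequality combines the two bounds. ∎

**Definition 4 (Reliable alarms).** The alarms are *reliable with radius $R\ge2$* if, for every trajectory with $H_j\le K$,

$$\mathbb P(B_j(z)=0\,|\,X)\le e^{-K}\ \text{ if }|z-\xi_j|\le1,\qquad \mathbb P(B_j(z)=1\,|\,X)\le e^{-K}\ \text{ if }|z-\xi_j|\ge R.$$

For use in Section V, the next lemma allows a deterministic initial state $X_0\ne0$ that is unknown to the tracker.

**Lemma 4.** There is an absolute constant $K$ with the following property. If the alarms are reliable and the motion is $a$-regular, then for all $k$ and all $r\ge1$, Algorithm 1 satisfies

$$\mathbb E\big|\mathbf D_m^{-1}(X_k-\hat X_k)\big|^r\le C_{R,r}\big(1+e^{2|\xi_1|-k/m}\big).$$

*Proof.* Set $\xi_0=0$ and $\omega_j=\xi_j-\mathbf F\xi_{j-1}$. Then $\omega_1=\xi_1$, and $|\omega_j|\le H_{j-1}$ for $j\ge2$. Let $z_j^*$ be a lattice point with $|z_j^*-\xi_j|\le1$.

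Consider the path found after block $n$, and put $d_j=|\hat z_j-\mathbf F\hat z_{j-1}|$. Let $i\ge0$ be the last index with $|\hat z_i-\xi_i|<R$. Replacing $\hat z_j$ by $z_j^*$ for all $j>i$ cannot lower the cost, so

$$\sum_{j>i}d_j\le2R+\sum_{j>i}\Big(3+|\omega_j|+\tfrac K2\big(B_j(\hat z_j)-B_j(z_j^*)\big)\Big).$$

The quantity $\Xi=\sum_{j>i}(1+|\omega_j|+d_j/2)$ therefore satisfies

$$e^\Xi\le e^{2R}\prod_{j>i}\exp\Big(4+2|\omega_j|-\tfrac12d_j+\tfrac K2\big(B_j(\hat z_j)-B_j(z_j^*)\big)\Big).$$

Bound the right side by its sum over all $i$, all starting points within $R$ of $\xi_i$, and all continuations that stay at distance at least $R$ from the $\xi_j$. Given $X$, the blocks are independent. For $|z-\xi_j|\ge R$, reliability gives

$$\mathbb E\big[e^{\frac K2(B_j(z)-B_j(z_j^*))}\,\big|\,X\big]\le e^{-K/2}+2e^{-K}e^{K/2}+e^{K/2}\mathbb 1\{H_j>K\}\le4e^{-K/2+H_j}.$$

Since $\sum_{v\in\mathbb Z^2}e^{-|v|/2}\le C$, it follows that

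$$\mathbb Ee^\Xi\le C_R\sum_{i=0}^n\big(Ce^{-K/2}\big)^{n-i}\,\mathbb E\exp\sum_{j=i+1}^n(2|\omega_j|+H_j).$$

By Lemma 3, the last expectation is at most $C^{n-i+1}$ for $i\ge1$, and at most $e^{2|\xi_1|}C^n$ for $i=0$. A large absolute $K$ thus gives $\mathbb Ee^\Xi\le C_R(1+e^{2|\xi_1|-n})$.

Finally, $|\mathbf F^lx|\le(1+l)|x|$ and $n-i\le\Xi$, so $|\hat z_n-\xi_n|\le(1+\Xi)(R+2\Xi)$. For $nm\le k<(n+1)m$,

$$\big|\mathbf D_m^{-1}(X_k-\hat X_k)\big|\le H_{n+1}+2|\omega_{n+1}|+4|\hat z_n-\xi_n|.$$

The bound on $\mathbb Ee^\Xi$ and Lemma 3 complete the proof. ∎

From now on $K$ is this constant. At step $k=(j-1)m+i$ of block $j$, let $x_k(z)=\mathbf F^i\mathbf D_mz$ be the position predicted from $z$. If $H_j\le K$, then

$$\big|\mathbf D_m^{-1}(X_k-x_k(z))\big|\ \begin{cases}\le K+2&\text{if }|z-\xi_j|\le1,\\ \ge R/2-K&\text{if }|z-\xi_j|\ge R.\end{cases}\tag{8}$$

### B. Waveform and Alarm Design for Weak Returns

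At low SNR we integrate energy along the predicted path. The waveform is a quadratic FM chirp, a continuous analogue of the cubic-phase sequences of [24].

**Lemma 5.** If $a\le c\,\eta^4/(1+\eta)^4$, there are reliable alarms with $R\le C$ and a block length $m\asymp(1+\eta)^2/\eta^2$ that does not depend on $a$. They may be computed from the odd steps alone, or from the even steps alone.

*Proof.* Let $m$ be the least even integer that is at least $32e^K(1+\eta)^2/\eta^2$. Put $K'=4(K+2)$ and

$$s(t)=2^{1/4}\gamma^{1/2}\exp\Big(-\pi\gamma^2t^2+\tfrac{2\pi\mathrm i}{3}\beta\gamma^3t^3\Big),\qquad \gamma=K'\sqrt{am},\quad \beta=\frac1{K'^2am^2}.$$

The hypothesis ensures that $\beta\ge1$. A Gaussian integral gives

$$A_s(x)^2=\frac1{\sqrt{1+u^2}}\exp\Big(-\frac{\pi u^2}{\beta^2}-\frac{\pi v^2}{1+u^2}\Big),\qquad (u,v)=\Big(\beta\gamma\tau,\frac\nu\gamma\Big)=\frac{\mathbf D_m^{-1}x}{K'}.$$

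Hence $A_s^2\ge3/4$ if $|u|+|v|\le1/4$, and $A_s^2\le1/4$ if $|u|+|v|\ge8$.

Take $R=2K+16K'$ and $V_j'=0$. Set $B_j(z)=1$ when the average of $T_k(x_k(z))$ over the $m/2$ chosen steps of block $j$ exceeds $1+\eta/2$. Given $X$, these terms are independent, with means $1+\eta A_s(x_k(z)-X_k)^2$ and variances at most $(1+\eta)^2$. By (8), the means are at least $1+3\eta/4$ in the near case and at most $1+\eta/4$ in the far case. Chebyshev's inequality bounds both error probabilities by $32(1+\eta)^2/(\eta^2m)\le e^{-K}$. ∎

### C. Waveform and Alarm Design for Agile Targets

When $a$ is large, the target crosses many resolution cells in one step. The alarm then searches for a chain of unusually strong returns that are consistent with a single trajectory.

**Lemma 6.** Let $n=\lceil\eta\rceil$ for a steady target, and $n=\lceil1/(2-\eta)\rceil$ for a Rayleigh target with $\eta<2$. There are absolute constants $n_0$ and $c$ such that reliable alarms exist whenever $n\ge n_0$ and $1\le a\le c\Psi(\eta)$.

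*Proof.* Transmit $s(t)=2^{1/4}e^{-\pi t^2}$, for which $A_s(x)^2=e^{-\pi\|x\|^2}$. Sample $T_k$ on the grid $n^{-1/2}\mathbb Z^2$, and let $\bar X_k$ be the grid point nearest to $X_k$. The SNR at $\bar X_k$ is at least $\eta'=\eta(1-2/n)$. The matched-filter power is stochastically increasing in the SNR. Given $X$, we may therefore couple the $T_k(\bar X_k)$ with i.i.d. variables $T_k'\le T_k(\bar X_k)$ of SNR $\eta'$. Let $p(t)=\mathbb P(\lfloor T_k'\rfloor=t)$.

*Levels.* We choose a set $\mathcal T$ of integers and put $\Omega=\sum_{t\in\mathcal T}p(t)^{3/2}e^{t/2}$.

For a steady target, let $\mathcal T$ consist of the integers in $[9\eta'/4,\ 9\eta'/4+\sqrt{\eta'}]$. The density of $T_k'$ is $e^{-t-\eta'}I_0(2\sqrt{\eta't})$, so $p(t)\asymp\eta^{-1/2}e^{-(\sqrt t-\sqrt{\eta'})^2}$ on $\mathcal T$. Moreover,

$$\tfrac t2-\tfrac32\big(\sqrt t-\sqrt{\eta'}\big)^2=\tfrac34\eta'-\big(\sqrt t-\tfrac32\sqrt{\eta'}\big)^2.$$

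Since $\eta-2\le\eta'\le\eta$, this gives $\Omega\asymp\eta^{-1/4}e^{3\eta/4}$.

For a Rayleigh target, let $\mathcal T=\{n,\dots,2n\}$. Now $T_k'$ is exponential with mean $3-O(1/n)$. Hence $p(t)\asymp e^{-t/3}$ on $\mathcal T$, and $\Omega\asymp n$.

In both cases, for $n\ge n_0$,

$$\mathcal T\subset[n,3n],\qquad \min_{\mathcal T}p\ge e^{-n},\qquad \bar p:=\sum_{t\in\mathcal T}p(t)\le e^{-n/5},\qquad n\Omega^2\asymp\Psi(\eta).\tag{9}$$

*Patterns.* Let $\bar l=\lceil e^{n/10}\rceil$ and $w=2n\bar l$, so that $w\bar p\le1/2$ for $n\ge n_0$. A pattern $\theta$ consists of levels $t_1,\dots,t_n\in\mathcal T$ and gaps $l_1,\dots,l_{n-1}\in\{1,\dots,\bar l\}$. Define

$$P(\theta)=\prod_ip(t_i),\qquad Q(\theta)=\prod_ie^{-t_i}\prod_il_i^2.$$

Then

$$\sum_\theta P(\theta)^{3/2}Q(\theta)^{-1/2}=\Omega^n\Big(\sum_{l\le\bar l}\frac1l\Big)^{n-1}\ge\Omega^n(n/10)^{n-1}.$$

By (9), $\lfloor\ln(P/Q)\rfloor$ takes at most $Cn^2$ values. Let $\Theta$ be the class of patterns, with common value $u$, that contributes most to this sum. Write $P_\Theta$ and $Q_\Theta$ for the sums of $P$ and $Q$ over $\Theta$. The contribution of $\Theta$ is at most $P_\Theta e^{(u+1)/2}$, and $Q_\Theta\le e^{-u}P_\Theta$. Therefore

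$$P_\Theta^3/Q_\Theta\ge P_\Theta^2e^u\ge(c\,n^2\Omega^2)^n.\tag{10}$$

Let $m$ be the least multiple of $w$ that is at least $8K/P_\Theta$. Since $P_\Theta\le\bar p^{\,n}\bar l^{\,n-1}\le\bar p\le1/w$, we have $m\le C/P_\Theta$.

*The alarm.* Set $B_j(z)=1$ if there are a pattern $\theta\in\Theta$, steps $k_1<\dots<k_n$ of block $j$ with $k_{i+1}-k_i=l_i$, and grid points $y_1,\dots,y_n$ such that

$$T_{k_i}(y_i)\ge t_i\quad\text{and}\quad\big|\mathbf D_m^{-1}(y_i-x_{k_i}(z))\big|\le K+3\quad\text{for all }i,\tag{11}$$

$$\sum_{i<n}\big|\mathbf D_{l_i}^{-1}(y_{i+1}-\mathbf F^{l_i}y_i)\big|\le(2K+3)n.\tag{12}$$

*Detection.* Cut the block into windows of length $w$. A *placement* is a pair $(k_1,\theta)$ with $k_1$ in the first half of a window and $\theta\in\Theta$. All its steps lie in that window. Give it weight $P(\theta)$, so that the total weight is $mP_\Theta/2$.

Let $V_j'$ be the weighted average of $(n-1)^{-1}\sum_i\Delta(k_i,l_i)$ over all placements. Call a placement *smooth* if $\sum_i\Delta(k_i,l_i)\le2Kn$. If $H_j\le K$, Markov's inequality shows that the smooth placements have total weight at least $mP_\Theta/4$.

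Say that a placement *occurs* if $\lfloor T_{k_i}'\rfloor=t_i$ for all $i$, and $\lfloor T_k'\rfloor\notin\mathcal T$ at all other steps of its window. This has probability at least $P(\theta)(1-\bar p)^w\ge P(\theta)/2$. These events are disjoint within a window and independent across windows. The probability that no smooth placement occurs is thus at most $e^{-mP_\Theta/8}\le e^{-K}$.

Suppose a smooth placement occurs and $|z-\xi_j|\le1$. Since $a\ge1$, rounding to the grid adds at most 1 to the distance in (11) and at most 3 to each term of (12). By (8), the points $y_i=\bar X_{k_i}$ trigger the alarm.

*False alarms.* Let $R=4K+8$, and suppose $H_j\le K$ and $|z-\xi_j|\ge R$. By (8), every $y_i$ allowed in (11) satisfies $|\mathbf D_m^{-1}(y_i-X_{k_i})|\ge1$. Hence $\|y_i-X_{k_i}\|^2\ge m/2\ge n$ and $A_s(y_i-X_{k_i})\le e^{-n}$.

Given $X$, the event $T_{k_i}(y_i)\ge t_i$ then has probability at most $\exp(-(\sqrt{t_i}-\sqrt\eta\,e^{-n})^2)$ for a steady target, and at most $\exp(-t_i/(1+2e^{-2n}))$ for a Rayleigh target. Both are at most $e^{1-t_i}$. These $n$ events are independent given $X$.

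For a given pattern there are at most $m$ choices of $k_1$ and $Cnam^2$ choices of $y_1$. By (12), the number of choices of $y_2,\dots,y_n$ is at most

$$e^{(2K+3)n}\prod_{i<n}\ \sup_{x}\sum_{y\in n^{-1/2}\mathbb Z^2}e^{-|\mathbf D_{l_i}^{-1}(y-x)|}\le C^n\prod_{i<n}nal_i^2.$$

A union bound, together with $m\le C/P_\Theta$ and (10), gives

$$\mathbb P(B_j(z)=1\,|\,X)\le m^3(Cna)^nQ_\Theta\le\Big(\frac{Ca}{n\Omega^2}\Big)^n.$$

By (9), this is at most $e^{-K}$ when $a\le c\Psi(\eta)$. ∎

### D. The Tracking Threshold

**Theorem 2 (Achievability).** There is an absolute constant $c$ such that, if $a\le c\Psi(\eta)$, some fixed waveform and tracker achieve $\sup_k\mathbb E|X_k-\hat X_k|^2<\infty$, uniformly over all $a$-regular motions. They depend only on $a$, $\eta$ and the target type.

*Proof.* Enlarge $n_0$ so that the upper limit on $a$ in Lemma 6 is at least 1 for $n\ge n_0$. If $n\ge n_0$, replace $a$ by $\max(a,1)$, which preserves regularity, and apply Lemmas 6 and 4. If $n<n_0$, then $\Psi(\eta)\le C\eta^4/(1+\eta)^4$, and Lemmas 5 and 4 apply. For a Rayleigh target with $\eta\ge2$, the receiver adds independent noise to lower the SNR to some $\tilde\eta<2$ with $a\le c\Psi(\tilde\eta)$. ∎

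**Corollary 1 (Critical SNR).** Let $\eta_c(a)$ be the infimum of the SNRs at which some strategy tracks $\mathrm{NCV}(a)$ with bounded MSE. Then $\eta_c\asymp a^{1/4}$ as $a\to0$. As $a\to\infty$,

$$\eta_c=\tfrac23\ln a-\tfrac13\ln\ln a+O(1)\quad\text{(steady)},\qquad 2-\eta_c\asymp a^{-1/3}\quad\text{(Rayleigh)}.$$

The same formulas hold if only fixed waveforms are allowed. The ratio of the two critical SNRs is bounded by an absolute constant and tends to one as $a\to\infty$.

*Proof.* Where $\Psi$ is finite, $d\ln\Psi/d\ln\eta\ge1/2$. By Theorems 1 and 2, both critical SNRs lie between $\Psi^{-1}(a/C)$ and $\Psi^{-1}(a/c)$. Their ratio is thus at most $(C/c)^2$, and inverting $\Psi$ gives the formulas. ∎

**Remark 3.** The one-step prediction region contains on the order of $a$ unit cells, so the single-measurement rule of [2] would call for $\eta\approx\ln a$. Tracking needs only two thirds of this, because rare strong returns are enough to keep the error bounded. The bound on the error is large in this regime.

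## V. Tracking Error and the Value of Feedback

Throughout this section $\eta\le1/2$, and the target may be of either type.

**Theorem 3 (Optimal error at low SNR).**

1. For $\mathrm{NCV}(a)$, every strategy and every $k\ge\eta^{-2}$,
$$\mathbb E(\tau_k-\hat\tau_k)^2\ge c\,a\eta^{-6},\qquad \mathbb E(\nu_k-\hat\nu_k)^2\ge c\,a\eta^{-2}.$$
2. If $a\le c\eta^4$, then for every $a$-regular motion and every $k$, Algorithm 1 with the chirp of Lemma 5 achieves
$$\mathbb E(\tau_k-\hat\tau_k)^2\le C\,a\eta^{-6},\qquad \mathbb E(\nu_k-\hat\nu_k)^2\le C\,a\eta^{-2}.$$

*Proof.* Part 2 follows from Lemmas 4 and 5, since $m\asymp\eta^{-2}$ and $\xi_1=0$.

For part 1, let $l=\lceil\eta^{-2}\rceil$, and let $\mathbb P'$ be the law under which the last $l$ echoes are removed. The density $\prod_{k-l<i\le k}L_i(X_i)$ of $\mathbb P$ with respect to $\mathbb P'$ has second moment $\lambda_2^l\le e^3$, by (2).

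Under $\mathbb P'$, the Gaussian vector $X_k-\mathbf F^lX_{k-l}$ is independent of $(X_{k-l},\hat X_k)$. The event $|\tau_k-\hat\tau_k|\le r\sqrt{al^3/3}$ therefore has $\mathbb P'$-probability at most $r$. By the Cauchy-Schwarz inequality, its $\mathbb P$-probability is at most $\sqrt{e^3r}$. Take $r=e^{-3}/4$. The same argument, with standard deviation $\sqrt{al}$, applies to $\nu_k$. ∎

The chirp in Theorem 3 is matched to $a$. We now ask whether the same accuracy is available when $a$ is unknown.

**Definition 5 (Normalized average cost).** For a strategy run against $\mathrm{NCV}(a)$, let

$$J(a)=\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\mathbb E\Big[\frac{\eta^6}{a}(\tau_k-\hat\tau_k)^2+\frac{\eta^2}{a}(\nu_k-\hat\nu_k)^2\Big].$$

By Theorem 3, the best value of $J(a)$ for a known $a\le c\eta^4$ is of order one.

**Theorem 4 (Universality requires feedback).**

1. There is a closed-loop strategy, depending only on $\eta$, with $J(a)\le C$ for every $a\in(0,c\eta^4]$.
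2. Fix any open-loop waveform sequence, and allow the tracker to know $a$. For every $M>0$, the set $\{a:J(a)\le M\}$ is contained in a set of measure at most $40e^{4M}$ with respect to $da/a$. In particular, $J$ is unbounded on $(0,c\eta^4]$.

*Proof of part 1.* Let $a_0=c\eta^4$ satisfy the hypothesis of Lemma 5. On the odd steps, run the scheme of Lemma 5 designed for $a_0$, and call its output $\tilde X_k=(\tilde\tau_k,\tilde\nu_k)$. The motion is $a_0$-regular, so by Lemma 4 every moment of $|X_k-\tilde X_k|$ is bounded in $k$.

Divide time into epochs $(n,4n]$, where $n=4,16,64,\dots$. At time $n$, compute

$$\hat a_n=\frac1n\sum_{i=1}^{\sqrt n}\big(\tilde\nu_{i\sqrt n}-\tilde\nu_{(i-1)\sqrt n}\big)^2,\qquad a_n=\min\{a_0,\max(2\hat a_n,1/n)\}.$$

On the even steps of the epoch, run a fresh copy of the scheme designed for $a_n$, in coordinates centered on $\mathbf F^{k-n}\tilde X_n$. Call its output, in the original coordinates, $X_k'$. Report $X_k'$ if $|X_k'-\tilde X_k|\le n^{1/8}$. Otherwise, and before the first epoch, report $\tilde X_k$.

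In what follows, the $O$ and $o$ terms may depend on $a$ and $\eta$. With the true Doppler values, $\hat a_n$ would be $a$ times the mean of $\sqrt n$ independent squared standard Gaussians. By the triangle inequality, using $\tilde\nu$ changes $\sqrt{\hat a_n}$ by a term whose $L^r$ norm is $O(n^{-1/4})$ for every $r$. Hence the event

$$\mathcal A_n=\big\{a\le a_n\le4a,\ |X_n-\tilde X_n|\le n^{1/8}\big\}$$

fails with probability $O(n^{-r})$ for every $r$.

The reported error never exceeds $n^{1/8}+|X_k-\tilde X_k|$. The failure of $\mathcal A_n$ therefore costs $o(1)$ per step, and the first $\sqrt n$ steps of the epoch cost $O(n^{3/4})$ in total.

On $\mathcal A_n$, condition on the trajectory and the data up to time $n$. The future motion is $a_n$-regular, and the fresh tracker has $|\xi_1|=O(n^{1/8})$. For large $n$ and $k\ge n+\sqrt n$, the exponential term in Lemma 4 is at most one. Since $a_n\le4a$ and $m\asymp\eta^{-2}$, the normalized cost of $X_k'$ is then at most an absolute constant, and all moments of its error are bounded. Thus $X_k'$ is rejected with probability $o(1)$, at a cost of $o(1)$. Averaging over time gives $J(a)\le C$.

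*Proof of part 2.* Let $l=\lfloor2M/\eta^2\rfloor+1$ and $k\ge l$. Reveal $X_0^{k-l}$ to the tracker, and condition on it and on $\mathcal F_{k-l}$. For $k-l<i\le k$, write

$$X_i=\mathbf F^{i-k+l}X_{k-l}+\sqrt a\,G_i,$$

where the law of the Gaussian vector $G=(G_i)$ does not depend on $a$. The variable $\zeta=(\nu_k-\nu_{k-l})/\sqrt{al}$ is a standard Gaussian linear form in $G$. With $\mathbb E_0$ denoting the average over noise-only returns in these $l$ steps, define

$$\gamma_k(a)=\mathbb E_0\Big[\Big(\mathbb E_G\Big[\zeta\prod_iL_i(X_i)\Big]\Big)^2\Big].$$

Because the waveforms do not depend on the returns, the fields $L_i$ are independent. Each $\mathbb E_0[L_i(x)L_i(x')]$ is a continuous positive definite function of $x-x'$. By Bochner's theorem, it is the Fourier transform of a positive measure $\mu_i$ of mass $\lambda_2$, which does not depend on $a$. Let $v(y)$ be the variance of $\sum_i\langle y_i,G_i\rangle$. Then

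$$\gamma_k(a)=\int\Big|\mathbb E_G\Big[\zeta\,e^{\mathrm i\sqrt a\sum_i\langle y_i,G_i\rangle}\Big]\Big|^2\prod_i\mu_i(dy_i)\le\int a\,v(y)\,e^{-av(y)}\prod_i\mu_i(dy_i).$$

Since $\int_0^\infty ave^{-av}\,da/a\le1$, we obtain

$$\int_0^\infty\gamma_k(a)\frac{da}a\le\lambda_2^l.\tag{13}$$

This bound persists when $\gamma_k$ is averaged over the conditioning, which we now do.

The posterior mean $\hat\zeta$ of $\zeta$ satisfies $\mathbb E|\hat\zeta|\le\gamma_k(a)^{1/2}$. As in (6),

$$\mathbb E(\nu_k-\hat\nu_k)^2\ge al\big(1-(3\gamma_k(a))^{1/3}\big).$$

Let $\bar\gamma(a)$ be the lower limit of the time averages of $\gamma_k(a)$. By concavity, $J(a)\ge\eta^2l\,(1-(3\bar\gamma(a))^{1/3})$, which exceeds $M$ whenever $\bar\gamma(a)\le1/24$. By Fatou's lemma, $\bar\gamma$ also satisfies (13). Using (2), the set where $\bar\gamma>1/24$ has measure at most $24\lambda_2^l\le24e^{4M+1/2}\le40e^{4M}$. ∎

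**Remark 4.** Inequality (13) says that an open-loop radar has a bounded amount of sensitivity to divide among all scales of motion. Feedback lets the radar find the right scale and spend its energy there.

## VI. Conclusion and Future Directions

We have determined, up to absolute constants, the largest target agility that any waveform selection strategy can track at a given SNR, together with the smallest attainable error at low SNR. The threshold follows from the integral constraints obeyed by every ambiguity function, so a larger library, a longer memory or a longer planning horizon cannot remove it. In white noise, a suitable fixed waveform is optimal up to constants when the agility is known. When it is unknown, feedback is necessary and sufficient to keep this accuracy.

The results have several limitations. The constants in Theorems 1 and 2 are far apart, which leaves room for the constant-factor gains reported in simulations. The converse relies on the narrowband model, a fixed energy per step, and echo amplitudes that are independent from step to step. It extends to clutter and interference, but the achievability results are proved only for white noise.

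Three questions remain open. The first is the exact constant in $\eta_c\asymp a^{1/4}$, and whether feedback changes it. The second is whether Theorem 4 holds when the SNR is also unknown. The third is the threshold in signal-dependent clutter, where waveform selection may be worth more than a constant factor even for a known target.
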